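\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{informal}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Sel}{\mathsf{SS}}
\newcommand{\Buy}{\mathsf{BS}}
\newcommand{\Wel}{\mathsf{SW}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\title{Price Discrimination with a Bayesian Seller\\ Is Universal for Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Li, Tang and Zhang showed that when a monopolist's cost is private, the (seller surplus, buyer surplus) pairs achievable by market segmentation form a polygon over which one can optimize by linear programming. We show that an exact description of this polygon can be as complicated as linear programming itself. Take any bounded linear program with $r$ equations and $N$ variables, and add one equation whose right-hand side is a parameter. Its value function appears, up to an affine change of coordinates, in the lower frontier of an instance with $r+3$ values and $O(rN)$ costs. As a result, the polygon can have $2^{\Omega(n)}$ vertices with $n$ values and $O(n^2)$ costs, and deciding whether an outcome is achievable is $\mathsf{P}$-hard. With $m\ge n^3$ costs, the worst-case number of vertices is between $m^{\Omega(n)}$ and $m^{O(n\log^2 n)}$. In contrast, the upper frontier, which contains all Pareto optimal outcomes, always has $O(m^4n^2)$ vertices, and they can be listed in polynomial time.

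\medskip
\noindent\textsc{JEL Classification:} C61, D42, D82, D83.

\noindent\textsc{Keywords:} Price discrimination, private cost, parametric linear programming.
\end{abstract}

\section{Introduction}

A monopolist who can tell groups of buyers apart charges each group its own price, so the way a market is segmented determines how the gains from trade are divided. When the production cost is known, \citet{BBM} showed that the achievable pairs of seller surplus and buyer surplus fill a triangle. A pair is achievable whenever the seller earns at least her unsegmented profit, the buyers get at least zero, and the total is at most the first-best welfare.

A private cost changes the picture. Suppose that $40\%$ of the buyers have value $1$, the others have value $2$, and the cost is $0$ or $1/2$ with equal probability. The three conditions above describe the triangle with corners $(1.05,0)$, $(1.05,0.3)$ and $(1.35,0)$. However, a segment that persuades the high-cost seller to charge $1$ raises the profit of the low-cost seller. The top corner is therefore lost, and the two vertices $(1.05,0.2)$ and $(1.15,0.2)$ take its place.

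\paragraph{The question: how complex can the region be?}
\citet{DLTZ} study this model with $n$ possible values and $m$ possible costs. They express the achievable region as a projection of a discounted flow polytope, and so optimize any linear objective in polynomial time. They display an instance with five values and three costs in which two corners of the triangle are cut off, and they set aside the task of describing all vertices as apparently futile. No lower bound accompanies this judgment. Their network is highly structured, since all of its data come from $2(m+n)$ numbers. It could thus have been that the region has a short explicit description, or that a simple special-purpose method replaces the linear program. We determine how far such improvements can go.

\subsection{Results and Techniques}

The \emph{lower frontier} of the region gives the least buyer surplus at each level of seller surplus. The \emph{upper frontier} gives the greatest.

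\paragraph{The lower frontier is universal.}
Our main result is that the structure of the model places no restriction on the local shape of the lower frontier.

\begin{informal}[Informal version of Theorem~\ref{thm:main}]
Consider a bounded linear program with $r$ equations and $N$ variables, plus one equation with a parametric right-hand side. One can efficiently construct an instance with $r+3$ values and $O(rN)$ costs whose lower frontier contains an affine copy of the program's value function.
\end{informal}

It follows that $n$ values and $O(n^2)$ costs can produce $2^{\Omega(n)}$ vertices (Corollary~\ref{cor:many}). Hence the region cannot be written with polynomially many linear inequalities in the two surpluses. For $m\ge n^3$ the lower bound grows to $m^{\Omega(n)}$, and this exponent is optimal up to a factor $O(\log^2 n)$ (Proposition~\ref{prop:count}). Moreover, testing a single outcome, which takes three comparisons when the cost is known, becomes $\mathsf{P}$-hard (Corollary~\ref{cor:hard}).

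\paragraph{Unfolding a flat edge.}
The proof starts from a degeneracy. For a suitable cost distribution, roughly uniform below its highest point, buyer surplus plus twice seller surplus agrees with a linear function on a very large family of markets, and exceeds that function elsewhere. All segmentations into this family land on one edge of the lower frontier. A first perturbation of the distribution removes every member of the family except a few \emph{templates}. A second perturbation writes one column of the given program into each template. The requirement that segments average to the aggregate market then becomes the program's system of equations, and the edge bends into its value function.

\paragraph{The upper frontier is small.}
No such construction exists on the other side of the region.

\begin{informal}[Informal version of Theorem~\ref{thm:upper}]
In every instance, the upper frontier has $O(m^4n^2)$ edges. Their slopes belong to an explicit list, and all vertices of the upper frontier can be computed in polynomial time.
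\end{informal}

The reason for the asymmetry is sorting. On the upper frontier, each seller type can be made to serve the buyers with the highest values, so one number per type describes the outcome. On the lower frontier, buyers with the same value are treated differently in many segments, and these segments interact through every value.

Our lower bounds concern exact description and exact computation. The instances have polynomial bit length, but the embedded curve is exponentially small. The number of costs grows with the program, and we leave open whether a fixed number of costs can produce superpolynomially many vertices.

\subsection{Further Related Work}

The closest work is that of \citet{DLTZ}, from whom we take the model and the reduction to extremal markets. We know of no earlier superpolynomial lower bound, or hardness result, for their model. \citet{ABMT} treat an unknown cost through regret, and \citet{CDHW} give algorithms for a designer with noisy information about values. \citet{DX} prove $\#\mathsf{P}$-hardness for persuasion with exponentially many states, whereas our instances are given explicitly.

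Other structured problems are known to encode all linear programs. Examples are two-commodity flow \citep{Itai,DKZ}, three-way transportation \citep{DO}, and the local marginal polytope \citep{PW}. Exponentially many breakpoints are classical in parametric linear programming \citep{Murty,AZ}, even for network flows \citep{Zadeh}. Those constructions choose the matrix or the network freely, which is not possible here. The program that we feed into our theorem is a variant of the folding constructions of \citet{BN} and \citet{Yar}. The proof of Proposition~\ref{prop:count} adapts the doubling argument of \citet{Gus}. The auxiliary program in Section~\ref{sec:upper} has the form of the screening problem of \citet{BM}, with type-dependent outside options as in \citet{Jul}.

\section{Preliminary}\label{sec:prelim}

An \emph{instance} consists of values $0<v_1<\dots<v_n$, costs $0\le c_1<\dots<c_m$ with probabilities $g_j>0$, and an aggregate market $F^*$. A \emph{market} $F$ is a distribution over the values, with masses $f(v)$ and tails $F(v)=\sum_{v'\ge v}f(v')$. The cost $C$ is independent of the buyer's value, and we write
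\[
G(c)=\Pr[C<c],\qquad W(c)=\mathbb{E}\,(c-C)^+ .
\]

\paragraph{Outcomes and frontiers.}
A \emph{segmentation} writes $F^*$ as a finite convex combination of markets, called segments. In each segment $F$, a seller of type $c$ posts a price $p$ maximizing $(p-c)F(p)$. She may also decline to sell, and ties may be broken arbitrarily. Averaging over types and segments gives the seller surplus $\Sel$, the buyer surplus $\Buy$, and the welfare $\Wel=\Sel+\Buy$. The \emph{region} is the set of all pairs $(\Sel,\Buy)$ obtained in this way. Its lower frontier is the graph of
\[
\beta(s)=\min\{\Buy : (s,\Buy)\text{ is achievable}\},
\]
and its upper frontier is defined with a maximum.

\paragraph{Labels and extremal markets.}
Let $F$ have support $s_1<\dots<s_k$. The \emph{label} of a support point is its marginal revenue \citep{Mye,BR}:
\[
\psi(s_k)=s_k,\qquad \psi(s_i)=s_i-(s_{i+1}-s_i)\frac{F(s_{i+1})}{f(s_i)}\quad(i<k).
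\]
Telescoping gives, for every $c$,
\begin{equation}\label{eq:mr}
(s_i-c)F(s_i)=\sum_{i'\ge i}f(s_{i'})\,(\psi(s_{i'})-c).
\end{equation}
The support and the labels determine the market, because
\begin{equation}\label{eq:discount}
\frac{F(s_{i+1})}{F(s_i)}=\frac{s_i-\psi(s_i)}{s_{i+1}-\psi(s_i)} .
\end{equation}

\begin{definition}[Extremal Markets]
A market is \emph{extremal} if $\psi(s_1)\le\dots\le\psi(s_{k-1})$ and each of these $k-1$ labels is a possible cost.
\end{definition}

This is the notion of \citet{DLTZ}, restated in terms of labels, and part~(ii) below is their structural theorem. We include a short proof in the appendix. Sums involving labels always range over the support.

\begin{lemma}\label{lem:extremal}
(i) In an extremal market, type $c$ earns $\sum_v f(v)(\psi(v)-c)^+$. Serving exactly the buyers with $\psi\ge c$ is optimal for her. So is serving exactly those with $\psi>c$, and this choice minimizes buyer surplus. Consequently,
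\[
\Sel(F)=\sum_v f(v)\,W(\psi(v)),\qquad
\Buy_{\min}(F)=\sum_v f(v)\,G(\psi(v))\,(v-\psi(v)).
\]
(ii) Every achievable outcome is achieved by a segmentation into extremal markets.
\end{lemma}

There are finitely many extremal markets, so the region is a convex polygon.

\section{Isolating a Family of Extremal Markets}\label{sec:isolate}

In this section we construct $K$ markets and a cost distribution under which these markets are the only useful segments for minimizing $\Buy+2\,\Sel$. Fix integers $d\ge3$ and $K\ge4$, and set
\[
n=d+1,\qquad L=Kd,\qquad V=L^5,\qquad v_i=V+i/V\quad(i\in[n]).
\]

\subsection{Templates and Anchors}

\begin{definition}[Templates and Anchors]
For $k\in[K]$, the \emph{template} $F^k$ has masses
\[
f^k(v_i)=V^{-2}+V^{-3}\bigl((k-1)d+i\bigr)\qquad(i\in[d]),
\]
with the remaining mass on $v_n$. For $i\in[d]$ and $h=(k-1)d+i$, the \emph{anchor} $a_h$ is the label of $v_i$ in $F^k$.
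\end{definition}

\begin{lemma}\label{lem:anchors}
We have $|a_h-h|\le L^{-3}$ for all $h\in[L]$. In particular, each gap $\Delta_h=a_{h+1}-a_h$ lies in $(3/4,3/2)$.
\end{lemma}

The possible costs are the $L$ anchors and the $L-1$ midpoints between consecutive anchors. Thus all costs lie below all values, and every template is extremal.

The midpoints let us prescribe $G$ and $W$ separately at the anchors. Given \emph{parameters} $(G_h,W_h)_{h\in[L]}$ with $G_1=W_1=0$, put mass
\[
\bar g_h=2\Bigl(G_{h+1}-\frac{W_{h+1}-W_h}{\Delta_h}\Bigr)
\]
on the $h$-th midpoint and mass $G_{h+1}-G_h-\bar g_h$ on $a_h$, for each $h<L$. Put mass $1-G_L$ on $a_L$. We call the parameters \emph{admissible} if all these masses are positive. Since $W$ is the integral of $G$, the resulting distribution has $G(a_h)=G_h$ and $W(a_h)=W_h$.

\subsection{Creating and Breaking Ties}

Buyers with value $v_n$ contribute $f^*(v_n)W(v_n)$ to the seller surplus in every segmentation into extremal markets. It is convenient to leave this term out. For an extremal market $F$, define
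\begin{align*}
S(F)&=\Sel(F)-f(v_n)W(v_n)=\sum_{i\le d}f(v_i)\,W(\psi(v_i)),\\
J(F)&=\Buy_{\min}(F)+2S(F)=\sum_{i\le d}f(v_i)\Bigl[G(\psi(v_i))\,(v_i-\psi(v_i))+2W(\psi(v_i))\Bigr].
\end{align*}
Call an extremal market \emph{anchored} if it has full support and the labels of $v_1,\dots,v_d$ are anchors. The templates are anchored, but so are exponentially many other markets. We first make all of them tie. Let $\rho=1/(2V)$ and
\[
\hat G(c)=\rho\,(c-a_1),\qquad \hat W(c)=\frac{\rho}{2}\,(c-a_1)\Bigl(c-a_1+\frac34\Bigr).
\]

\begin{lemma}[Flat Edge]\label{lem:flat}
The parameters $(\hat G(a_h),\hat W(a_h))_h$ are admissible. Under them, there is a linear function $\Lambda_0$ such that $J(F)\ge\Lambda_0(F)$ for every extremal $F$, with equality if and only if $F$ is anchored.
\end{lemma}

The point is that the terms quadratic in $c$ cancel in $\hat G(c)(v-c)+2\hat W(c)$. What remains is linear in the label, and by \eqref{eq:mr} such sums are linear in the market.

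We next break the ties. By perturbing $(G_h,W_h)$, we can charge any small penalty that is affine in $i$ for giving $v_i$ the label $a_h$. One such penalty keeps the labels of a market within the anchors of a single template. Another makes it use these anchors one after the other.

\begin{lemma}[Isolation]\label{lem:isolate}
There are admissible parameters and a linear function $\Lambda$ such that $J(F)\ge\Lambda(F)$ for every extremal $F$, with equality if and only if $F$ is a template. Moreover, $S(F^1)+S(F^3)>2S(F^2)$.
\end{lemma}

\section{Universality of the Lower Frontier}\label{sec:universal}

We can now state the main result.

\begin{theorem}[Universality]\label{thm:main}
Let $A\in\Q^{r\times N}$, $b\in\Q^r$ and $u,w\in\Q^N$, where $r,N\ge1$ and $Q=\{z\ge0:Az=b\}$ is nonempty and bounded. On the interval $T=\{u\cdot z:z\in Q\}$, define
\[
\varphi(t)=\min\{w\cdot z: z\in Q,\ u\cdot z=t\}.
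\]
There is a rational instance with $r+3$ values and $2(r+2)(N+3)-1$ costs, together with rationals $s_0,b_0$ and $\eta,\zeta>0$, such that
\[
\beta(s_0+\eta t)=b_0-2\eta t+\zeta\,\varphi(t)\qquad\text{for all }t\in T.
\]
The instance and the four numbers can be computed in polynomial time, and in fact in $\mathsf{NC}$.
\end{theorem}

\subsection{Embedding the Program}\label{sec:embed}

Apply Section~\ref{sec:isolate} with $d=r+2$ and $K=N+3$. Fix the function $\Lambda$ and the numbers $S_k=S(F^k)$ from Lemma~\ref{lem:isolate}, and let $\bar S=(S_1+S_2+S_3)/3$. Number the columns $A_k$ of the program by $k=4,\dots,K$, and set $A_k=0$ and $u_k=w_k=0$ for $k=1,2,3$. The first three templates will act as slack variables. Define vectors in $\Q^d$ by
\[
M^k=(0,\ S_k-u_k,\ A_k),\qquad M^*=(0,\ \bar S,\ \eta b).
\]
For small $\eta,\gamma>0$, the instance is built in four steps.
\begin{enumerate}
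\item Add $\gamma V^{-3}M^k_i$ to $f^k(v_i)$ for all $k\in[K]$ and $i\in[d]$, adjusting the mass on $v_n$.
\item Move each anchor to the corresponding label of the perturbed template, and move the midpoints accordingly.
\item Keep $(G_h,W_h)$ unless $d$ divides $h$. For each $k$, choose $W_{kd}$ and then $G_{kd}$ so that the perturbed template satisfies
\begin{equation}\label{eq:calibrate}
S(F^k)=S_k,\qquad J(F^k)=\Lambda(F^k)+\gamma^2w_k .
\end{equation}
\item Let $f^*(v_i)=V^{-2}+V^{-3}(d+i+\gamma M^*_i)$ for $i\in[d]$, with the remaining mass on $v_n$.
\end{enumerate}

A point $z\in Q$ corresponds to the segmentation that puts weight $\eta z_k$ on $F^k$ for $k\ge4$, and the rest on the first three templates. The last $r$ coordinates of $M^k$ enforce $Az=b$, and the second coordinate ties the seller surplus to $u\cdot z$. To rule out every other segmentation, we turn dual solutions of the program into inequalities valid for all extremal markets. The strict inequality in Lemma~\ref{lem:isolate} leaves room for this when $\gamma$ is small. The proof is in Appendix~\ref{app:universal}.

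\subsection{Consequences}

Applying Theorem~\ref{thm:main} to a program whose value function follows a parabola gives the following.

\begin{corollary}[Exponentially Many Vertices]\label{cor:many}
For every even $n\ge4$ and every integer $B\ge2$, some instance with $n$ values and at most $(B+1)n^2$ costs has at least $B^{n/2-1}$ edges on its lower frontier.
\end{corollary}

Thus $3n^2$ costs give $2^{n/2-1}$ edges, and $n^3$ costs give $n^{\Omega(n)}$. When there are many costs, this is close to the worst possible.

\begin{proposition}\label{prop:count}
For $n\ge2$, every lower frontier has at most $(mn)^{O(n\log^2n)}$ edges. For $n\ge4$ and $m\ge n^3$, the largest number of vertices of a region with at most $n$ values and at most $m$ costs is between $m^{\Omega(n)}$ and $m^{O(n\log^2n)}$.
\end{proposition}

Finally, unless $\mathsf{P}=\mathsf{NC}$, the exact optimization problem solved by \citet{DLTZ} has no efficient parallel algorithm, even for one fixed objective.

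\begin{corollary}[Hardness]\label{cor:hard}
The following problems are $\mathsf{P}$-hard under $\mathsf{NC}$ reductions, with the instance as part of the input: (i) deciding whether a given pair $(\Sel,\Buy)$ is achievable; (ii) deciding whether the minimum of $\Buy+2\,\Sel$ is at most a given number.
\end{corollary}

\section{The Upper Frontier Has Few Vertices}\label{sec:upper}

In this section we use the coordinates $(\Sel,\Wel)$, which does not affect the number of edges. For $1\le k<l\le m$, define the \emph{ramp} $r^{kl}\in\R^m$ by
\[
r^{kl}_j=1\ \ (j\le k),\qquad r^{kl}_j=\frac{c_l-c_j}{c_l-c_k}\ \ (k\le j\le l),\qquad r^{kl}_j=0\ \ (j\ge l).
\]
Let $\mathcal P$ consist of $(0,0)$, $(1,0)$ and the points
\begin{equation}\label{eq:points}
\Bigl(\ \sum_j g_jr^{kl}_j,\ \ \sum_{k<j\le l}\frac{g_j\,(v_i-c_j)^+}{c_l-c_k}\ \Bigr)\qquad(i\in[n],\ k<l).
\end{equation}

\begin{theorem}\label{thm:upper}
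Every edge of the upper frontier is parallel to a line through two distinct points of $\mathcal P$. Hence the upper frontier has $O(m^4n^2)$ edges. Its vertices can be listed in polynomial time.
\end{theorem}

The proof describes outcomes by the profit of each type. Let $\pi_j^*$ be the profit of type $c_j$ without segmentation. For $\pi\in\R^m$, set
\[
q_1=1,\qquad q_j=\frac{\pi_{j-1}-\pi_j}{c_j-c_{j-1}}\quad(2\le j\le m),\qquad q_{m+1}=0 .
\]
Call $\pi$ \emph{feasible} if $\pi\ge\pi^*$ and $q_1\ge\dots\ge q_{m+1}$. Index the buyers by $x\in(0,1]$, with value $v(x)=v_i$ when $F^*(v_{i+1})<x\le F^*(v_i)$, where $F^*(v_{n+1})=0$. Define
\[
s(\pi)=\sum_jg_j\pi_j,\qquad H(\pi)=\sum_jg_j\int_0^{q_j}(v(x)-c_j)^+\,dx .
\]

\begin{lemma}\label{lem:sort}
(i) For every achievable outcome there is a feasible $\pi$ with $\Sel=s(\pi)$ and $\Wel\le H(\pi)$. (ii) For every feasible $\pi$ there is an achievable outcome with $\Sel\le s(\pi)$ and $\Wel\ge H(\pi)$.
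\end{lemma}

Given this tool, an edge of slope $\theta>0$ corresponds to a direction in which a maximizer of $H-\theta s$ can move. Because $\pi^*$ is convex in the cost, the types with $\pi_j=\pi_j^*$ cut such a direction into independent pieces. Each piece is a combination of moves that involve at most two ramps, and one such move already determines $\theta$.

\begin{thebibliography}{99}\small

\bibitem[Amenta and Ziegler(1999)]{AZ} N.~Amenta and G.~M. Ziegler. Deformed products and maximal shadows of polytopes. \emph{Contemporary Mathematics} 223, 1999.

\bibitem[Arieli et~al.(2025)]{ABMT} I.~Arieli, Y.~Babichenko, O.~Madmon, and M.~Tennenholtz. Robust price discrimination. arXiv:2401.16942, 2025.

\bibitem[Baron and Myerson(1982)]{BM} D.~P. Baron and R.~B. Myerson. Regulating a monopolist with unknown costs. \emph{Econometrica} 50, 1982.

\bibitem[Ben-Tal and Nemirovski(2001)]{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Mathematics of Operations Research} 26, 2001.

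\bibitem[Bergemann et~al.(2015)]{BBM} D.~Bergemann, B.~Brooks, and S.~Morris. The limits of price discrimination. \emph{American Economic Review} 105, 2015.

\bibitem[Bulow and Roberts(1989)]{BR} J.~Bulow and J.~Roberts. The simple economics of optimal auctions. \emph{Journal of Political Economy} 97, 1989.

\bibitem[Cummings et~al.(2020)]{CDHW} R.~Cummings, N.~R. Devanur, Z.~Huang, and X.~Wang. Algorithmic price discrimination. In \emph{SODA}, 2020.

\bibitem[De~Loera and Onn(2006)]{DO} J.~A. De~Loera and S.~Onn. All linear and integer programs are slim 3-way transportation programs. \emph{SIAM Journal on Optimization} 17, 2006.

\bibitem[Deng et~al.(2026)]{DLTZ} Y.~Deng, Y.~Li, W.~Tang, and H.~Zhang. The limits of price discrimination with a Bayesian seller. arXiv:2607.12615, 2026. Abstract in \emph{EC}, 2026.

\bibitem[Ding et~al.(2022)]{DKZ} M.~Ding, R.~Kyng, and P.~Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. arXiv:2201.11587, 2022.

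\bibitem[Dobkin et~al.(1979)]{DLR} D.~Dobkin, R.~J. Lipton, and S.~Reiss. Linear programming is log-space hard for P. \emph{Information Processing Letters} 8, 1979.

\bibitem[Dughmi and Xu(2016)]{DX} S.~Dughmi and H.~Xu. Algorithmic Bayesian persuasion. In \emph{STOC}, 2016.

\bibitem[Greenlaw et~al.(1995)]{GHR} R.~Greenlaw, H.~J. Hoover, and W.~L. Ruzzo. \emph{Limits to Parallel Computation: P-Completeness Theory}. Oxford University Press, 1995.

\bibitem[Gusfield(1980)]{Gus} D.~Gusfield. \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, University of California, Berkeley, 1980.

\bibitem[Itai(1978)]{Itai} A.~Itai. Two-commodity flow. \emph{Journal of the ACM} 25, 1978.

\bibitem[Jullien(2000)]{Jul} B.~Jullien. Participation constraints in adverse selection models. \emph{Journal of Economic Theory} 93, 2000.

\bibitem[Murty(1980)]{Murty} K.~G. Murty. Computational complexity of parametric linear programming. \emph{Mathematical Programming} 19, 1980.

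\bibitem[Myerson(1981)]{Mye} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6, 1981.

\bibitem[Pr\r{u}\v{s}a and Werner(2015)]{PW} D.~Pr\r{u}\v{s}a and T.~Werner. Universality of the local marginal polytope. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence} 37, 2015.

\bibitem[Yarotsky(2017)]{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.

\bibitem[Zadeh(1973)]{Zadeh} N.~Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Mathematical Programming} 5, 1973.

\end{thebibliography}

\appendix

\section{Missing Proofs in Section~\ref{sec:prelim}}

\begin{proof}[Proof of Lemma~\ref{lem:extremal}]
(i) A price outside the support that makes a sale is strictly worse than the next support point. The labels are nondecreasing, so \eqref{eq:mr} gives the optimal profit and shows that both stated choices are optimal. It also shows that every optimal price serves all buyers with $\psi>c$. Serving only these buyers therefore minimizes buyer surplus, which then equals
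\[
\sum_{\psi(v)>c}f(v)(v-c)-\sum_{\psi(v)>c}f(v)(\psi(v)-c)=\sum_{\psi(v)>c}f(v)(v-\psi(v)).
\]
Averaging over $c$ gives both formulas.

(ii) Fix a segment and the choice that each type makes in it. The markets in which all these choices are optimal form a polytope, and on it both surpluses are linear. It suffices to show that each vertex $F$ of this polytope is extremal.

Let $F$ have support $s_1<\dots<s_k$. A type $c_j\ge s_k$ earns zero, and each of her optimal choices earns zero in every market with this support. Her ties thus do not constrain such markets. A type $c_j<s_k$ has a set $Q_j$ of optimal prices inside the support, and her ties amount to $|Q_j|-1$ linear equations. Since $F$ is a vertex, $\sum_{c_j<s_k}(|Q_j|-1)\ge k-1$.

The gain from moving to a higher support point is strictly increasing in the cost, so $\max Q_j\le\min Q_{j+1}$. Hence the pairs that are consecutive within some $Q_j$ span intervals with disjoint interiors. There are at least $k-1$ of them, so they are exactly the pairs $(s_i,s_{i+1})$, and $j$ is nondecreasing in $i$. By \eqref{eq:mr}, a tie between $s_i$ and $s_{i+1}$ for type $c_j$ means that $\psi(s_i)=c_j$.
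\end{proof}

\section{Missing Proofs in Section~\ref{sec:isolate}}

\begin{proof}[Proof of Lemma~\ref{lem:anchors}]
Let $h=(k-1)d+i$ and $\xi=1-F^k(v_{i+1})\in[0,2d/V^2]$. Then
\[
a_h=V+\frac iV-\frac{V(1-\xi)}{1+h/V}=h-\frac{h^2}{V+h}+\frac iV+\frac{V\xi}{1+h/V}.
\]
So $|a_h-h|\le\max\{L^2,3d\}/V=L^{-3}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
The parameters put mass $\rho(\Delta_h-3/4)$ on the $h$-th midpoint, mass $3\rho/4$ on $a_h$ for $h<L$, and mass $1-\rho(a_L-a_1)$ on $a_L$. All of these are positive. At the $h$-th midpoint,
\[
G-\hat G=\rho\Bigl(\frac34-\frac{\Delta_h}{2}\Bigr)>0,\qquad
W-\hat W=\frac{\rho\Delta_h}{4}\Bigl(\frac34-\frac{\Delta_h}{2}\Bigr)>0 .
\]
Let $\sigma_0=0$ and $\sigma_i=\rho(v_i-a_1+3/4)$, so that $0<\sigma_1<\dots<\sigma_n<1$. For every $c$ we have the identity
\[
\hat G(c)(v_i-c)+2\hat W(c)=\sigma_i\,(c-a_1).
\]
Hence every label $\psi$ that $v_i$ can have in an extremal market satisfies
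\begin{equation}\label{eq:pointwise}
G(\psi)(v_i-\psi)+2W(\psi)\ge\sigma_i\,(\psi-a_1),
\end{equation}
with equality if and only if $\psi$ is an anchor. For anchors and midpoints this follows from the two preceding displays. The only other case is $\psi=v_i$, and then $2W(v_i)\ge2(V-L-1)>V>\sigma_i(v_i-a_1)$.

Applying \eqref{eq:pointwise} for $i\le d$ and summing by parts, we obtain
\begin{align*}
J(F)+\sigma_n(v_n-a_1)f(v_n)
&\ge\sum_{i=1}^n\sigma_i\,f(v_i)(\psi(v_i)-a_1)\\
&=\sum_{i=1}^n(\sigma_i-\sigma_{i-1})\sum_{i'\ge i}f(v_{i'})(\psi(v_{i'})-a_1)\\
&\ge\sum_{i=1}^n(\sigma_i-\sigma_{i-1})(v_i-a_1)F(v_i).
\end{align*}
For the last step, \eqref{eq:mr} shows that the inner sum is $(s-a_1)F(v_i)$, where $s$ is the least support point with $s\ge v_i$. If there is no such point, the inner sum and $F(v_i)$ are both zero.

The first inequality is tight exactly when $v_n$ is in the support and all other labels are anchors. In that case, the second is tight exactly when the support is full. So we may take
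\[
\Lambda_0(F)=\sum_{i=1}^n(\sigma_i-\sigma_{i-1})(v_i-a_1)F(v_i)-\sigma_n(v_n-a_1)f(v_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:isolate}]
\textbf{An integer penalty.} For $h=(k-1)d+\ell$ with $k\in[K]$ and $\ell\in[d]$, and for $i\in[d]$, let
\[
e_h(i)=(\ell-i)^2+k\,(2i-d-1).
\]
Note that $|e_h(i)|\le d^2+L\le L^2$. Let $F$ be anchored, with labels $a_{h_1}\le\dots\le a_{h_d}$, and write $h_i=(k_i-1)d+\ell_i$. Then $k_1\le\dots\le k_d$, and
\begin{equation}\label{eq:penalty}
\sum_{i\le d}e_{h_i}(i)=\sum_{i\le d}(\ell_i-i)^2+\sum_{i<i'\le d}(k_{i'}-k_i).
\end{equation}
This is zero if $F$ is a template, and at least $1$ otherwise.

\textbf{Weighting by the masses.} For $i\le d$ we have
\[
f(v_i)=\frac{F(v_{i+1})}{V(v_i-a_{h_i})},\qquad V-L-1\le v_i-a_{h_i}\le V.
\]
Thus $V^2f(v_i)\le1+2L/V\le2$. It follows that $V^2f(v_i)\ge F(v_{i+1})\ge1-2d/V^2$, and so $|V^2f(v_i)-1|\le2L/V$. Since $d\le L/4$, the sum $V^2\sum_{i\le d}f(v_i)e_{h_i}(i)$ differs from \eqref{eq:penalty} by at most $2dL^3/V\le1/(2L)$. In particular, the numbers
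\[
\omega_k=\frac{\sum_{i\le d}f^k(v_i)\,e_{(k-1)d+i}(i)}{\sum_{i\le d}f^k(v_i)}
\]
satisfy $|\omega_k|\le1/(2Ld)$.

Set $\tilde e_h(i)=e_h(i)-\omega_k$ for $h=(k-1)d+\ell$, and let $E(F)=\sum_{i\le d}f(v_i)\tilde e_{h_i}(i)$. Then $E$ vanishes on the templates. On every other anchored market,
\[
V^2E(F)\ge1-\frac1{2L}-\frac{2d}{2Ld}>0 .
\]

\textbf{Realizing the penalty.} The difference $\tilde e_h(i)-\tilde e_1(i)$ is affine in $i$, and hence in $v_i$. So it equals $G'_h\,(v_i-a_h)+2W'_h$ for unique numbers $G'_h,W'_h$, and $G'_1=W'_1=0$. Add $\eps(G'_h,W'_h)$ to the parameters of Lemma~\ref{lem:flat}, and let
\[
\Lambda(F)=\Lambda_0(F)-\eps\sum_{i\le d}f(v_i)\,\tilde e_1(i).
\]
On anchored markets, $J-\Lambda=\eps E$. On each of the finitely many other extremal markets, $J-\Lambda$ is continuous in $\eps$ and positive at $\eps=0$. Admissibility also persists for small $\eps$. Any sufficiently small $\eps>0$ therefore gives the first claim.

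\textbf{Strict convexity.} We have $F^2=(F^1+F^3)/2$, and the optimal profit of each type is convex in the market. By \eqref{eq:mr}, type $a_{d+1}$ has the unique optimal price $v_n$ in $F^1$ and the unique optimal price $v_1$ in $F^3$. So her profit in $F^2$ is strictly below the average of the other two. She has positive probability and $\Sel-S$ is linear in the market, so $S(F^1)+S(F^3)>2S(F^2)$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:universal}}\label{app:universal}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Steps 1--3 are well defined.} The quantities $S(F^k)$ and $J(F^k)$ involve only the parameters at the anchors of $F^k$. The coefficient of $W_{kd}$ in $S(F^k)$ is $f^k(v_d)>0$. The parameter $G_{kd}$ does not appear in $S(F^k)$, and its coefficient in $J(F^k)$ is $f^k(v_d)(v_d-a_{kd})>0$. So \eqref{eq:calibrate} has a unique solution. All the data are rational functions of $\gamma$, and at $\gamma=0$ they are those of Lemma~\ref{lem:isolate}. For small $\gamma$, the templates have full support, the parameters are admissible, and the costs keep their order and stay in $(0,v_1)$.

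Define
\[
s_0=\bar S+f^*(v_n)W(v_n),\qquad b_0=\Lambda(F^*)-2\bar S,\qquad\zeta=\gamma^2\eta .
\]

\textbf{The curve is achievable.} Given $z\in Q$, set $\alpha_k=\eta z_k$ for $k\ge4$, and determine $\alpha_1,\alpha_2,\alpha_3$ from
\begin{equation}\label{eq:slack}
\sum_k\alpha_k=1,\qquad\sum_kk\,\alpha_k=2,\qquad\sum_k(S_k-u_k)\,\alpha_k=\bar S .
\end{equation}
This system has determinant $S_1-2S_2+S_3>0$, and at $\eta=0$ its solution is $(1/3,1/3,1/3)$. Since $Q$ is bounded, we can fix $\eta>0$, independently of $\gamma$, so that $\alpha\ge0$ for all $z\in Q$.

By \eqref{eq:slack} and $Az=b$ we have $\sum_k\alpha_kM^k=M^*$, and therefore $\sum_k\alpha_kF^k=F^*$. In particular, $F^*$ is a market. By \eqref{eq:calibrate} and \eqref{eq:slack},
\[
\sum_k\alpha_kS(F^k)=\bar S+\eta\,u\cdot z,\qquad
\sum_k\alpha_kJ(F^k)=\Lambda(F^*)+\zeta\,w\cdot z .
\]
Let $z$ attain $\varphi(t)$, and break ties against the buyers. The outcome is $(s_0+\eta t,\ b_0-2\eta t+\zeta\varphi(t))$.

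\textbf{No outcome lies below the curve.} Consider the dual polyhedron
\[
\{(\tau,y)\in\R\times\R^r:\ \tau u_k+y\cdot A_k\le w_k\text{ for all }k\}.
\]
Let $Y$ contain one point of polynomial bit length from each of its minimal faces. Then $Y$ is finite, and $\varphi(t)=\max_{(\tau,y)\in Y}(\tau t+y\cdot b)$ for all $t\in T$.

For $i\in[d]$, define the affine function $D_i(F)=V^3(f(v_i)-f(v_1))-(i-1)$. It satisfies $D_i(F^k)=\gamma M_i^k$ and $D_i(F^*)=\gamma M_i^*$. We claim that for small $\gamma>0$, every extremal $F$ and every $(\tau,y)\in Y$ satisfy
\begin{equation}\label{eq:certificate}
J(F)\ \ge\ \Lambda(F)+\gamma^2\tau S(F)-\gamma\tau D_2(F)+\gamma\sum_{i=1}^ry_iD_{i+2}(F).
\end{equation}
For $F=F^k$, the right side equals $\Lambda(F^k)+\gamma^2(\tau u_k+y\cdot A_k)$, so the claim follows from \eqref{eq:calibrate}. Any other extremal market is specified by a support and a nondecreasing sequence of cost indices. There are finitely many such specifications, and they do not depend on $\gamma$. For each one, both sides of \eqref{eq:certificate} are continuous in $\gamma$ by \eqref{eq:discount}. At $\gamma=0$ the inequality is strict by Lemma~\ref{lem:isolate}. This proves the claim.

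Now take any outcome with $\Sel=s_0+\eta t$, where $t\in T$. By Lemma~\ref{lem:extremal} it comes from a segmentation into extremal markets, over which $S$ averages to $\bar S+\eta t$. Averaging \eqref{eq:certificate} gives
\begin{align*}
\Buy+2(\bar S+\eta t)&\ge\Lambda(F^*)+\gamma^2\tau(\bar S+\eta t)-\gamma^2\tau\bar S+\gamma^2\eta\,y\cdot b\\
&=\Lambda(F^*)+\zeta\,(\tau t+y\cdot b).
\end{align*}
Maximizing over $Y$ yields $\Buy\ge b_0-2\eta t+\zeta\varphi(t)$.

\textbf{The size of the numbers.} The number $\eps$ in Lemma~\ref{lem:isolate}, and after it $\gamma$, need only preserve strict inequalities that hold at zero. There are exponentially many of these, but each asserts that a rational function of the parameter is positive. Each such function is built from numbers of polynomial length in a bounded number of rounds. A round takes quotients, or sums or products of polynomially many terms, and all divisors are nonzero at zero.

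The function is therefore a ratio of two integer polynomials that are nonzero at zero and whose coefficients have absolute value at most $2^P$. Here $P$ is a fixed polynomial in the input length. Such polynomials keep their signs on $[0,2^{-P-2}]$. So $\eps$ and $\gamma$ can be taken to be powers of $1/2$ whose exponents are fixed polynomials in the input length. The same holds for $\eta$, by Cramer's rule applied to \eqref{eq:slack} and to the vertices of $Q$. With these choices, the output is itself obtained in a bounded number of such rounds, so it is computable in $\mathsf{NC}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Let $k=n/2-1$. The variables of the program are the probabilities of $k$ random variables $X_1,\dots,X_k$, each supported on $\{0,1/B,\dots,1\}$. Write $t_1=\mathbb{E}X_1$ and $t_{i+1}=\Pr[BX_i\text{ is odd}]$. The constraints are the $k$ normalizations and the equations $\mathbb{E}X_i=t_i$ for $2\le i\le k$. The parameter is $t=t_1\in[0,1]$, and the objective is to minimize
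\[
-\sum_{i=1}^kB^{-2(i-1)}\,\mathbb{E}[X_i(1-X_i)].
\]
Here $r=2k-1$ and $N=k(B+1)$. Theorem~\ref{thm:main} thus gives $n$ values and fewer than $2(2k+1)(k+1)(B+1)\le(B+1)n^2$ costs.

Parity is a $1$-Lipschitz function on the integers, so $\operatorname{Var}(BX_i)\ge t_{i+1}(1-t_{i+1})$. Equality holds if $X_i$ is supported on two adjacent points. Therefore
\[
t_i(1-t_i)=\mathbb{E}[X_i(1-X_i)]+\operatorname{Var}X_i\ \ge\ \mathbb{E}[X_i(1-X_i)]+B^{-2}\,t_{i+1}(1-t_{i+1}).
\]
Chaining these inequalities gives $\varphi(t)\ge t^2-t$.

Suppose that $t$ is a multiple of $B^{-k}$, and support each $X_i$ on two adjacent points. Then $t_{i+1}\equiv\pm Bt_i\pmod1$, so $t_{k+1}\in\{0,1\}$ and $\varphi(t)=t^2-t$. If $0<t<1$, then $\varphi$ cannot be affine near $t$. Otherwise it would coincide there with a tangent of the parabola, which lies below the parabola. So $\varphi$ has at least $B^k$ pieces, and so does $\beta$.
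\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
For $(\lambda,\kappa)\in\R^{n+1}$, define the \emph{slack} of an extremal market as
\[
\Buy_{\min}(F)+\kappa\,\Sel(F)-\sum_i\lambda_if(v_i).
\]
Consider an edge of the lower frontier with slope $-\kappa$. By duality, there is a $\lambda$ for which the least slack is zero and the edge consists of the outcomes of segmentations into zero-slack markets, with ties broken against the buyers. So it suffices to count the sets of slack minimizers as $(\lambda,\kappa)$ varies.

\textbf{Markets as paths.} Following \citet{DLTZ}, we view extremal markets as discounted paths. Take a source, a sink and nodes $(i,j)\in[n]\times[m]$, for a total of $Z=mn+2$ nodes. Each arc carries an increasing affine map.
\begin{itemize}
\item The source has an arc to each $(i,1)$, carrying the identity.
\item Each $(i,j)$ has an arc to the sink, carrying $x\mapsto\kappa W(v_i)-\lambda_i+x$.
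\item If $i'>i$, $j'\ge j$ and $c=c_{j'}<v_i$, there is an arc from $(i,j)$ to $(i',j')$. With $\delta=(v_i-c)/(v_{i'}-c)$, it carries
\[
x\mapsto(1-\delta)\bigl[G(c)(v_i-c)+\kappa W(c)-\lambda_i\bigr]+\delta x .
\]
\end{itemize}
By \eqref{eq:discount} and Lemma~\ref{lem:extremal}, extremal markets correspond to source--sink paths, which have at most $n+1$ arcs. The slack is the composition of the maps, first arc outermost, evaluated at $0$. The map of any path has a fixed slope and an intercept that is affine in $(\lambda,\kappa)$.

\textbf{Doubling.} For $\ell=0,1,\dots$ we partition $\R^{n+1}$ into relatively open polyhedral cells with the following property. On each cell and for each pair of nodes, the pointwise minimum of the maps of all connecting paths with at most $2^\ell$ arcs is the minimum over a fixed list of at most $p_\ell=(2Z)^\ell$ of these paths. For $\ell=0$ one cell suffices.

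Fix a cell at level $\ell$. A minimum at level $\ell+1$ is a minimum, over at most $Z$ middle nodes, of compositions of two increasing concave functions with at most $p_\ell$ pieces each. Each composition is concave with at most $2p_\ell$ pieces, so the minimum has at most $2Zp_\ell=p_{\ell+1}$ pieces. It is also the lower envelope of at most $Zp_\ell^2$ lines, obtained by concatenating listed paths.

The slopes of these lines are fixed. So the lines on the envelope are determined by the signs of affine functions of $(\lambda,\kappa)$, one for each parallel pair and one for each triple. Over all pairs of nodes this gives $Z^{O(\ell+1)}$ hyperplanes, which cut the cell into $Z^{O(n(\ell+1))}$ cells.

After $\lceil\log_2(n+1)\rceil$ levels, refine once more by comparing the listed source--sink paths at $0$. There are now $Z^{O(n\log^2n)}$ cells, and the least slack is affine on each. A slack that equals the least slack at one point of a relatively open cell equals it on the whole cell. So the set of minimizers is constant on each cell, which proves the first claim.

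\textbf{The two bounds.} The upper bound on the number of vertices follows from the first claim and Theorem~\ref{thm:upper}. For the lower bound, round $n$ down to an even number and apply Corollary~\ref{cor:many} with $B=\lfloor m/n^2\rfloor-1\ge m^{1/3}-2\ge m^{1/6}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
We use the standard encoding behind the $\mathsf{P}$-hardness of linear programming \citep{DLR,GHR}. Evaluating a circuit of NAND gates is $\mathsf{P}$-complete. Take a variable in $[0,1]$ for each input and each gate, and fix the inputs. For a gate $z$ with arguments $z'$ and $z''$, impose
\[
z\ge1-z',\qquad z\ge1-z'',\qquad z\le2-z'-z''.
\]
These constraints force each variable to equal its truth value. Add one unrelated variable $t\in[0,1]$ as the parameter, introduce slack variables, and let the objective be the output bit $o$. Then $\varphi\equiv o$ on $[0,1]$.

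In the instance of Theorem~\ref{thm:main}, the pair $(s_0,b_0)$ is achievable if and only if $o=0$. Moreover, the convex function $\beta(s)+2s$ equals $b_0+2s_0+\zeta o$ on an interval of positive length. This number is therefore the minimum of $\Buy+2\,\Sel$.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:sort}]
(i) Let $\pi_j$ and $\hat q_j$ be the total profit and total sales of type $c_j$. She can ignore the segmentation, so $\pi_j\ge\pi_j^*$. Adjacent types can copy each other's prices, so $\hat q_j\le q_j\le\hat q_{j-1}$ for $2\le j\le m$. Hence $\pi$ is feasible. Selling to a mass of at most $q_j$ creates welfare at most $\int_0^{q_j}(v(x)-c_j)^+dx$.

(ii) Let $c(x)=c_j$ for $x\in(q_{j+1},q_j]$, and let $R(x)=\pi_m+\int_0^xc$. On that interval,
\begin{equation}\label{eq:majorant}
R(x)=\pi_j+c_jx\ \ge\ \pi_j^*+c_jx\ \ge\ x\,v(x).
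\end{equation}
Cut $(0,1]$ into finitely many batches on which $v(x)$ and $c(x)$ are constant. We place the batches into extremal segments in increasing order of $x$, writing $\psi(x)$ for the label that buyer $x$ receives.

Consider a batch with constants $v$ and $c$. If $c\ge v$, the batch forms a new segment. Suppose that $c<v$. An existing segment with mass $\mu$ and lowest value $p>v$ can absorb a mass $\mu(p-v)/(v-c)$ of the batch. The absorbed buyers get label $c$, and the other labels do not change. The segment stays extremal because $c(x)$ is nonincreasing. If the batch is smaller than the total capacity, we split every such segment proportionally and fill only one part. Otherwise we fill all of them, and any remaining buyers form a new segment.

In all cases $\min\{c(x),v(x)\}\le\psi(x)\le v(x)$. We claim that $\int_0^x\psi\le R(x)$ at every batch endpoint $x$. This holds at $0$. If $c\ge v$, or if the batch is fully absorbed, then its labels are at most $c$ and the claim is preserved. Otherwise every segment now has lowest value $v$. Then $\int_0^x\psi=xv$ by \eqref{eq:mr}, and \eqref{eq:majorant} applies.

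Let type $c_j$ serve the buyers with $\psi\ge c_j$. They all have value at least $c_j$, and they include every $x\le q_j$ with $v(x)\ge c_j$. Hence $\Wel\ge H(\pi)$.

To bound her profit, let $x_j$ be the mass of buyers with value above $c_j$, which is a batch endpoint. For $x>x_j$ we have $\psi(x)\le c_j$. For $x\le x_j$ we have $\min\{\psi(x),c_j\}\ge\min\{c(x),c_j\}$. Her profit is therefore
\begin{align*}
\int_0^{x_j}\bigl(\psi(x)-\min\{\psi(x),c_j\}\bigr)dx
&\le R(x_j)-\int_0^{x_j}\min\{c(x),c_j\}\,dx\\
&\le\pi_m+\int_0^1(c(x)-c_j)^+dx=\pi_j .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Revealing all values maximizes both $\Sel$ and $\Wel$, so every edge has slope $\theta\ge0$. The points $(0,0)$ and $(1,0)$ account for $\theta=0$, so let $\theta>0$. By Lemma~\ref{lem:sort}, the endpoints of the edge give two feasible maximizers of the concave function $H-\theta s$ with different values of $s$.

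\textbf{Directions along the edge.} Call $0,F^*(v_n),\dots,F^*(v_1)=1$ the \emph{levels}. Consider the equations $\pi_j=\pi_j^*$, the equations $q_j=q_{j+1}$, and the equations stating that some $q_j$ is a given level. Choose $\pi^\circ$ between the two maximizers so that each of these equations that holds at $\pi^\circ$ holds at both of them. Let $\mathcal D$ be the linear space of directions that preserve all the equations holding at $\pi^\circ$.

Small steps from $\pi^\circ$ in $\mathcal D$ remain feasible, and $H$ is affine along them, with linear part $\dot H$. By optimality, $\dot H=\theta s$ on $\mathcal D$. Since $\mathcal D$ contains the difference of the two maximizers, $s$ is not identically zero on $\mathcal D$.

\textbf{Runs and contacts.} A \emph{run} is a maximal interval $\{k+1,\dots,l\}\subseteq\{2,\dots,m\}$ on which $q^\circ_j$ is constant. Every $\delta\in\mathcal D$ changes $q$ uniformly on each run, so
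\[
\delta=\delta_m\mathbf 1+\sum_{\text{runs}}(\delta_k-\delta_l)\,r^{kl}.
\]
Call a run \emph{active} if $\delta_k\ne\delta_l$ for some $\delta\in\mathcal D$. On an active run, $q^\circ$ is not a level.

Call $j$ a \emph{contact} if $\pi_j^\circ=\pi_j^*$. An active run has no contact $j$ with $k<j<l$. Indeed, on $c_k,\dots,c_l$ the vector $\pi^\circ$ is affine in the cost, while $\pi^*\le\pi^\circ$ is convex. Equality at an interior index would force equality at $k$ and $l$, and then $\delta_k=\delta_l=0$ for all $\delta\in\mathcal D$.

\textbf{Two ramps suffice.} Let $\mathcal U$ consist of $\mathbf 0$, $\mathbf 1$ and the ramps of the active runs. Restricted to the contacts, each member of $\mathcal U$ is the indicator of an initial segment of the contacts. Group the members by this restriction. A difference of two members of one group lies in $\mathcal D$, because it vanishes on the contacts and changes $q$ only by constants on active runs.

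Conversely, every $\delta\in\mathcal D$ is a linear combination of $\mathcal U$ that vanishes on the contacts. Distinct nonzero restrictions are linearly independent, so the coefficients sum to zero in each group with a nonzero restriction. The remaining group contains $\mathbf 0$. Hence the differences within groups span $\mathcal D$.

Some such difference $r-r'$ therefore has $s(r-r')\ne0$, and $\theta=\dot H(r-r')/s(r-r')$. The pair $(s,\dot H)$ equals $(0,0)$ in direction $\mathbf 0$ and $(1,0)$ in direction $\mathbf 1$. In the direction of an active ramp it equals the point \eqref{eq:points}, with $v_i=v(q_l^\circ)$. This proves the claim about slopes. Since $|\mathcal P|\le n\binom m2+2$, there are $O(m^4n^2)$ edges.

\textbf{Listing the vertices.} Sort the nonnegative candidate slopes. Choose one $\theta$ between each two consecutive candidates, and one above the largest. For each choice, maximize $H-\theta s$ over feasible $\pi$. This is a linear program of polynomial size. By Lemma~\ref{lem:sort}, the pair $(s(\pi),H(\pi))$ at an optimum is the vertex that maximizes $\Wel-\theta\,\Sel$. These points, together with the outcome of revealing all values, include every vertex of the upper frontier.
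\end{proof}

\end{document}
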